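# The Approximation Threshold for Minimizing a Semialgebraic Low-Rank Quasi-Concave Function over a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goyal and Ravi gave a fully polynomial time approximation scheme (FPTAS) for minimizing $g(Ax)$ when $g$ is a monotone quasi-concave function of a constant number of positive variables that grows at most polynomially under scaling. We ask how well an individual function $g$ can be minimized over polytopes when these conditions are dropped. We answer this for every fixed nonnegative, continuous, quasi-concave function on an open rational polyhedron that is semialgebraic over the rationals. Each such $g$ has a threshold $\rho(g)\in[1,\infty]$, given by an explicit formula. When it is finite, the ratio $\rho(g)+\epsilon$ can be achieved in time polynomial in the input size and $1/\epsilon$. Every ratio below $\rho(g)$ is NP-hard. The threshold is computable, and its possible values are exactly $\infty$ and the real algebraic numbers that are at least 1. Unless P = NP, a function in this class has an FPTAS if and only if it is nearly constant on the cells of a geometric grid built from finitely many hyperplanes. Every rational function in the class has one.

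**Key words:** Quasi-concave programming; approximation thresholds; semialgebraic functions; polynomial approximation schemes.

## 1 Introduction

A function is *quasi-concave* if its upper level sets are convex. An objective has *rank* at most $k$ if it has the form $g(Ax)$ for a matrix $A$ with $k$ rows. Minimizing a quasi-concave objective over a polytope is NP-hard already for rank two (Pardalos and Vavasis [13]), even for $g(y)=y_1y_2$ with both factors positive (Matsui [10]). Kern and Woeginger [9] gave an FPTAS for this product. Goyal and Ravi [5] gave one for every quasi-concave $g$ of a constant number of variables under three conditions.

(P1) $\nabla g\ge 0$ on $\mathbb R^k_+$.

(P2) $g(\alpha y)\le \alpha^c g(y)$ for all $\alpha\ge1$, where $c$ is a constant.

(P3) $Ax>0$ for every feasible $x$.

These conditions are sufficient, but they cannot describe the boundary of tractability. A change of coordinates in $\mathbb R^k$ destroys them without changing the problem. We therefore ask: *for a given $g$, what is the best ratio that can be guaranteed in polynomial time?* For semialgebraic $g$, the answer is the largest factor by which $g$ can rise when a polynomial arc is contracted very slightly towards its centroid.

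**Definition 1.1** *Let $g:D\to\mathbb R_+$ be continuous and quasi-concave on an open convex set $D\subseteq\mathbb R^k$. An* arc *is a polynomial map $p:[0,1]\to D$ of degree at most $k$. For $0<\eta<1$, let*
$$\bar p=\int_0^1p(s)\,ds,\qquad p_\eta(s)=(1-\eta)p(s)+\eta\bar p .$$
*Let $\rho_\eta$ be the least $r\ge1$ such that*
$$\min_{s\in[0,1]} g(p_\eta(s))\le r\max_{s\in[0,1]} g(p(s))\quad\text{for every arc }p,\tag{1.1}$$
*with $\rho_\eta=\infty$ if there is none. The* threshold *of $g$ is $\rho=\rho(g)=\lim_{\eta\downarrow0}\rho_\eta$.*

For $\eta'\ge\eta$, the arc $p_{\eta'}$ lies in the convex hull of $p_\eta$. By quasi-concavity, $\rho_\eta$ is therefore nondecreasing in $\eta$, and $\rho=\inf_\eta\rho_\eta$. The following examples are verified in Section 4.

1. Conditions (P1) and (P2) on the positive orthant give $\rho=1$.
2. A nonnegative quasi-concave rational function on an open polyhedron has $\rho=1$, whether or not it is monotone.
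3. There are monotone functions on the positive quadrant with any prescribed algebraic threshold $r\ge1$, and with threshold $\infty$.

Earlier approximation schemes give sufficient conditions on $g$. Mittal and Schulz [11] use monotonicity and scaling conditions like those above, without quasi-concavity. Kelner and Nikolova [8] use a Lipschitz condition. Han, Li and Li [6] instead restrict the feasible region and obtain exact algorithms. The inapproximability results in [8, 11] are for unbounded rank. We know of no earlier result that determines the approximability of each individual function of fixed rank.

Two other papers are close to ours. Hildebrand, Weismantel and Zemmer [7], building on Papadimitriou and Yannakakis [12], call a function *sliceable* if it is nearly constant on the cells of a geometric grid defined by finitely many affine functions. They use this as a sufficient condition for approximation over integer points in fixed dimension. Our grid is theirs, except that we allow algebraic coefficients and a mesh polynomial in $\epsilon$. What is new is a converse: some such grid always achieves the optimal ratio. Bodirsky, Jonsson and von Oertzen [2] study the complexity of linear programming extended by fixed semialgebraic relations. Their instances may use a nonconvex relation arbitrarily often, whereas ours contain a single copy of $g$.

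Our algorithm follows [5] in optimizing along normals to level sets. Our reduction starts from Matsui's variance gadget [10] and lifts it by Sherali–Adams products [14]. The passage from degree two to higher degree by factoring polynomials is adapted from the formulations of cyclic polytopes by Bogomolov et al. [3].

### 1.1 Model and Assumptions

We fix $k$ and a function $g:D\to\mathbb R_+$ with the following properties.

(A1) $D\subseteq\mathbb R^k$ is nonempty and is defined by finitely many strict rational affine inequalities $h_j(y)>0$, possibly none.

(A2) $g$ is continuous and quasi-concave.

(A3) The graph of $g$ is a Boolean combination of polynomial inequalities with rational coefficients.

An instance of the problem $\Pi(g)$ is a nonempty polytope $P\subset\mathbb R^n$, given by rational inequalities, and a matrix $A\in\mathbb Q^{k\times n}$ with $AP\subset D$. The goal is to solve
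$$\min_{x\in P} g(Ax).$$
An $r$-approximation is a feasible point whose value is at most $r$ times the minimum. The dimension $n$ is part of the input. The function $g$ is not, and all constants and exponents may depend on it. Unlike [5], we do not treat black-box functions or general convex sets.

We use three standard facts of real algebraic geometry [1, 4].

(F1) A set defined by a first-order formula over the reals is semialgebraic, and quantifiers can be eliminated effectively. If the coefficients are algebraic and the set is nonempty, it contains a point with algebraic coordinates.

(F2) A semialgebraic family of nonempty sets indexed by $t\in(0,1)$ has a semialgebraic selection. For small $t>0$, a semialgebraic function of $t$ is either identically zero or a convergent Puiseux series $t^\alpha(c_0+c_1t^{1/d}+\cdots)$ with $c_0\ne0$. We call $\alpha$ its *order*.

(F3) Fix a first-order formula with algebraic coefficients, and substitute rationals of total size $b$ for some free variables. In time polynomial in $b$, one can decide whether the resulting set is empty and otherwise compute a point in it. Its coordinates are algebraic of bounded degree and polynomial size, and can be taken rational if the set is open. If the set is a single nonzero number, its absolute value lies between $2^{-O(b)}$ and $2^{O(b)}$.

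Arcs have a bounded number of coefficients, so Definition 1.1 is first-order. By (F1), $\rho(g)$ is algebraic or infinite, and it can be computed from a description of $g$.

**Outline.** Section 2 gives a $(\rho+\epsilon)$-approximation under (A1)–(A3). Section 3 proves the matching hardness result. Section 4 characterizes the functions with an FPTAS, computes thresholds, and treats 0-1 problems.

## 2 $(\rho+\epsilon)$-Approximation Algorithm

Throughout this section we assume $\rho<\infty$.

**Definition 2.1** *Let $\mathcal F$ be a finite set of affine functions on $\mathbb R^k$. A point $z$ is* $\theta$-close to $y$ with respect to $\mathcal F$ *if $|\ell(z)-\ell(y)|\le\theta|\ell(y)|$ for all $\ell\in\mathcal F$. A* grid for $g$ *consists of such a set $\mathcal F$, a positive integer $C$ and a rational $\epsilon_0>0$ such that, for all $y,z\in D$ and $0<\epsilon\le\epsilon_0$,*
$$z\text{ is }\epsilon^C\text{-close to }y\quad\Longrightarrow\quad g(z)\le(\rho+\epsilon)g(y).\tag{2.1}$$

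The main work is to show that a grid with algebraic coefficients exists. We first describe how it is used.

Let $L$ bound the encoding size of $Ax$ over all vertices $x$ of $P$. It can be taken polynomial in the input size. By (F3), there is an integer $R=2^{O(L)}$ such that every nonzero value $|\ell(Ax)|$, for $\ell\in\mathcal F$ and a vertex $x$, lies in $[1/R,R]$. Let $\theta=\epsilon^C$ and $J=\lceil\log_{1+\theta}R^2\rceil$, and consider the intervals
$$\{0\},\qquad \pm\left[(1+\theta)^j/R,\ (1+\theta)^{j+1}/R\right],\quad 0\le j<J.$$
A *cell* is a nonempty set $\{y\in D\mid \ell(y)\in I_\ell\text{ for all }\ell\in\mathcal F\}$, where each $I_\ell$ is one of these intervals. The image of every vertex lies in a cell, and any two points of a cell are $\theta$-close.

> **Input:** An instance of $\Pi(g)$ and a rational $\epsilon\in(0,\epsilon_0]$.
>
> 1. For each cell $\Delta$:
>
>    (a) Find $w\in\mathbb R^k$ such that, for all $y\in\Delta$ and $z\in D$,
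>    $$w^Tz\le w^Ty\quad\Longrightarrow\quad g(z)\le(\rho+\epsilon)g(y).\tag{2.2}$$
>
>    (b) Find a vertex $x_\Delta$ of $P$ that minimizes $w^TAx$.
>
> 2. Return the vertex $x_\Delta$ with the least value of $g(Ax_\Delta)$.

Figure 1: **Algorithm $\mathcal A$**

The next four lemmas construct the grid. Let $\mu_m(s)=(s,s^2,\dots,s^m)$ be the moment curve, with centroid $\bar\mu_m=\int_0^1\mu_m(s)\,ds$ and convex hull $M_m=\operatorname{conv}\mu_m([0,1])$. The curve lies in no hyperplane, so $\bar\mu_m$ is interior to $M_m$. Fix $\kappa\in(0,1]$ such that, for each $m\le k$, the ball of radius $\kappa$ around $\bar\mu_m$ lies in $M_m$.

We first show that $\rho_\eta$ also controls curves that are only close to an arc.

**Lemma 2.2** *Let $1\le m\le k$ and $0<\delta<1/5$, with $\rho_{5\delta}<\infty$. Let $T:\mathbb R^m\to\mathbb R^k$ be affine, with $T([-1,2]^m)\subset D$. Suppose that for every $s\in[0,1]$ there are points $\xi_s,\zeta_s$ within distance $\kappa\delta$ of $\mu_m(s)$ such that $g(T\xi_s)\le a$ and $g(T\zeta_s)\ge b$. Then $b\le\rho_{5\delta}\,a$.*

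*Proof:* We may assume $b>a$. Let $G(\xi)=g(T(\bar\mu_m+\xi))$, $\nu(s)=\mu_m(s)-\bar\mu_m$ and $M=M_m-\bar\mu_m$. We evaluate $G$ only on $[-1,2]^m-\bar\mu_m$, where it is continuous and quasi-concave.

Let $K$ be the closed convex hull of the points $\zeta_s-\bar\mu_m$. Then $G\ge b$ on $K$, and $M\subseteq K+\delta M$ by the choice of $\kappa$. Comparing support functions gives $(1-\delta)M\subseteq K$. Hence
$$G\ge b\quad\text{on }(1-\delta)M.\tag{2.3}$$

Write $\xi_s-\bar\mu_m=\nu(s)+e$, with $|e|\le\kappa\delta$. This point is a convex combination of $(1+4\delta)\nu(s)$ and $\frac{1+4\delta}{4\delta}e$. The latter has length at most $\kappa/2$, so its value is at least $b$ by (2.3). The combination has value at most $a<b$. Quasi-concavity therefore gives $G((1+4\delta)\nu(s))\le a$.

Thus $g\le a$ on the arc $p(s)=T(\bar\mu_m+(1+4\delta)\nu(s))$. Since $(1-5\delta)(1+4\delta)\le1-\delta$, (2.3) gives $g\ge b$ on $p_{5\delta}$. Now apply (1.1). ■

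By (F2), there is $\beta\in(0,1]$ such that $\rho_\eta\le\rho+\eta^\beta$ for all small $\eta$. Set
$$q=\lceil2/\beta\rceil,\qquad C=q(k+1).$$
For an ordered basis $B=(\ell_0,\dots,\ell_k)$ of the space of affine functions on $\mathbb R^k$, and $t>0$, define the *horn*
$$H_B(t)=\{y\mid |\ell_i(y)|\le t|\ell_{i-1}(y)|\ \text{ for } i=1,\dots,k\}.$$
We show that $B$ serves as a grid inside a thin horn. The idea is that a short piece of a curve running into the horn is, in suitable coordinates, a perturbed moment curve.

**Lemma 2.3** *For every $B$ there is $t_B>0$ with the following property. If $y\in D\cap H_B(t_B)$, $0<\epsilon\le t_B$, and $z\in D$ is $\epsilon^C$-close to $y$ with respect to $B$, then $g(z)\le(\rho+\epsilon)g(y)$.*

*Proof:* Suppose not. By (F2), there are semialgebraic functions $y(t)\in D\cap H_B(t)$, $z(t)\in D$ and $\epsilon(t)\in(0,t]$ such that $z(t)$ is $\epsilon(t)^C$-close to $y(t)$ and
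$$g(z(t))>(\rho+\epsilon(t))\,g(y(t)).\tag{2.4}$$
All estimates below are for $t\to0$, with constants that may depend on these functions.

Write $\partial=t\,\frac{d}{dt}$. If $f$ is a Puiseux series of order $\alpha$, then for each fixed $j\ge1$, and uniformly for $\sigma\in[0,1]$,
$$\partial^jf(t)=(\alpha^j+o(1))f(t),\qquad f(te^\sigma)=(1+O(\sigma))f(t).\tag{2.5}$$

*Coordinates.* Let $f_i(t)=\ell_i(y(t))$. These functions are not all zero, since the constant 1 lies in the span of $B$. As $|f_i|\le t|f_{i-1}|$, there is an index $m$ such that $f_0,\dots,f_m$ have orders $\alpha_0<\dots<\alpha_m$ and the remaining $f_i$ vanish. By closeness, both $y(t)$ and $z(t)$ lie in the $m$-dimensional affine space
$$W=\{\ell_{m+1}=\dots=\ell_k=0\}.$$
If $m=0$, then $y(t)=z(t)$, contradicting (2.4). So $m\ge1$.

Let $\ell_i'$ be the linear part of $\ell_i$. On the direction space of $W$, define the norm
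$$\|v\|_t=\max_{0\le i\le m}\frac{|\ell_i'(v)|}{|f_i(t)|}.$$
The vectors $v_j=\partial^jy(t)/j!$, for $j=1,\dots,m$, lie in this space. By (2.5), $\ell_i'(v_j)/f_i(t)\to\alpha_i^j/j!$. The limiting $(m+1)\times m$ matrix has independent columns, because they are multiples of columns of a nonsingular Vandermonde matrix. Hence $\|\sum_j\xi_jv_j\|_t$ lies between two positive constant multiples of $|\xi|$.

Put $\tau=\epsilon(t)^q$ and
$$T\xi=y(t)+\sum_{j=1}^m\tau^j\xi_jv_j.$$
Then $T$ is an affine bijection from $\mathbb R^m$ to $W$, and
$$|\xi-\xi'|=O(\tau^{-m})\,\|T\xi-T\xi'\|_t,\qquad \|T\xi-y(t)\|_t=O(\tau)\,|\xi|.\tag{2.6}$$

*The domain.* Let $h=\sum_ic_i\ell_i$ be one of the functions defining $D$. Since $f_0,\dots,f_m$ have distinct orders, $\sum_i|c_if_i(t)|=O(h(y(t)))$. By (2.6), for $\xi\in[-1,2]^m$,
$$h(T\xi)=(1+O(\tau))\,h(y(t))>0.$$
So $T([-1,2]^m)\subset D$.

*The two curves.* Taylor's theorem for $\sigma\mapsto f_i(te^\sigma)$, together with (2.5), gives
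$$\|y(te^{\tau s})-T\mu_m(s)\|_t=O(\tau^{m+1})$$
uniformly for $s\in[0,1]$. Closeness and (2.5) give
$$\|z(te^{\tau s})-y(te^{\tau s})\|_t=O(\epsilon(t)^C)=O(\tau^{m+1}).$$
By (2.6), the points $\xi_s=T^{-1}y(te^{\tau s})$ and $\zeta_s=T^{-1}z(te^{\tau s})$ are within distance $O(\tau)$ of $\mu_m(s)$.

The functions $g(y(t))$ and $g(z(t))$ are also semialgebraic. The second estimate in (2.5), which holds trivially for the zero function, gives
$$g(T\xi_s)\le(1+O(\tau))\,g(y(t)),\qquad g(T\zeta_s)\ge(1-O(\tau))\,g(z(t)).$$
Lemma 2.2, applied with $\delta=O(\tau)$, now yields
$$g(z(t))\le(\rho+O(\tau^\beta))\,g(y(t)).$$
Since $\tau^\beta\le\epsilon(t)^2$ and $\epsilon(t)\to0$, this contradicts (2.4). ■

**Lemma 2.4** *For any choice of numbers $t_B>0$, finitely many of the horns $H_B(t_B)$ cover $\mathbb R^k$.*

*Proof:* We prove the same statement for a finite-dimensional vector space $V$, with horns defined by ordered bases of $V^*$. The lemma follows by restricting to $\{1\}\times\mathbb R^k\subset\mathbb R^{k+1}$.

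If $\dim V=1$, every horn is all of $V$. Otherwise, fix a unit vector $v$ and a functional $\ell_0$ with $\ell_0(v)\ne0$. Each ordered basis $B'$ of $(V/\mathbb Rv)^*$ gives a basis $(\ell_0,B')$ of $V^*$. Assign to $B'$ the number $t_{(\ell_0,B')}$. By induction, the horns of finitely many $B'$ cover $V/\mathbb Rv$.

The first member $\ell_1$ of each of these bases vanishes at $v$. So the finitely many inequalities $|\ell_1|\le t_{(\ell_0,B')}|\ell_0|$ all hold on a neighborhood of $v$, and the horns of the bases $(\ell_0,B')$ cover that neighborhood. Horns are cones and the unit sphere is compact, which completes the induction. ■

**Lemma 2.5** *There is a grid for $g$ whose affine functions have algebraic coefficients.*

*Proof:* Apply Lemma 2.4 to the numbers from Lemma 2.3. Let $\mathcal F$ be the union of the finitely many bases obtained, and let $\epsilon_0$ be a positive rational below all of their numbers $t_B$. Then (2.1) holds. With $|\mathcal F|$, $C$ and $\epsilon_0$ fixed, being a grid is a first-order condition on the coefficients of $\mathcal F$. By (F1), it has an algebraic solution. ■

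We can now analyze the algorithm.

**Lemma 2.6** *A vector $w$ satisfying (2.2) exists for every cell, and Algorithm $\mathcal A$ returns a $(\rho+\epsilon)$-approximation.*

*Proof:* Let $\lambda=\sup_\Delta g$. By (2.1), $\lambda\le(\rho+\epsilon)g(y)$ for every $y\in\Delta$. The set $U=\{z\in D\mid g(z)>\lambda\}$ is open, convex and disjoint from the convex set $\Delta$. Hence some $w$ satisfies $w^Tz>w^Ty$ for all $z\in U$ and $y\in\Delta$, where we take $w=0$ if $U$ is empty. This $w$ satisfies (2.2).

By quasi-concavity, some vertex $x^*$ is optimal. For a cell $\Delta$ containing $Ax^*$, we have $w^TAx_\Delta\le w^TAx^*$. So (2.2) gives $g(Ax_\Delta)\le(\rho+\epsilon)g(Ax^*)$. ■

**Lemma 2.7** *Algorithm $\mathcal A$ can be implemented with $O((L/\epsilon^C)^k)$ minimizations of rational linear functions over $P$. The remaining work is polynomial in the input size and $1/\epsilon$.*

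*Proof:* We have $J=O(L/\epsilon^C)$, and the interval endpoints have polynomial size. There are $(2J+1)^{|\mathcal F|}$ choices of intervals, and (F3) tests which of them give cells. The endpoints define an arrangement of $O(J)$ hyperplanes in $\mathbb R^k$, which has $O(J^k)$ faces. Each face meets at most $2^{|\mathcal F|}$ cells, so there are $O(J^k)$ cells.

Condition (2.2) is a fixed formula with the endpoints as parameters. Thus (F3) finds a vector $w$ with algebraic coordinates of bounded degree and polynomial size. For rational points $y,y'$ of size at most $L$, the number $w^T(y-y')$ also has bounded degree and polynomial size. It is therefore zero or at least $2^{-\mathrm{poly}}$ in absolute value. Rounding $w$ to polynomially many bits preserves the signs of all these nonzero numbers. A vertex that is optimal for the rounded vector is then optimal for $w$.

Finally, the comparisons in Step 2 take polynomial time by (F3). ■

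Lemmas 2.5–2.7 prove the following.

**Theorem 2.8** *Let $g$ satisfy (A1)–(A3), with $\rho(g)<\infty$. For every $\epsilon>0$, a vertex of $P$ that is a $(\rho(g)+\epsilon)$-approximation for $\Pi(g)$ can be found in time polynomial in the input size and $1/\epsilon$.*

## 3 Hardness below the Threshold

We reduce from Subset Sum, which asks whether $u^Tx=u_0$ has a solution $x\in\{0,1\}^n$, for given integers $u_0,\dots,u_n$. We construct a polytope with a projection into $M_k$. The projection touches the moment curve if there is a solution, and stays in the interior of $M_k$ otherwise.

Let $V_d$ be the space of functions on $\{0,1\}^n$ given by polynomials of degree at most $d$. The monomials $x_I=\prod_{i\in I}x_i$ with $|I|\le d$ form a basis. A *literal* is a function $x_i$ or $1-x_i$. Let $\mathcal H\subset V_2$ consist of the constant 1, the products of one or two literals, and the two functions $\pm(u^Tx-u_0)$.

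Let $Q_j$ be the set of linear functionals $E$ on $V_{2j}$ such that
$$E[1]=1,\qquad E[f_1\cdots f_j]\ge0\quad\text{for all }f_1,\dots,f_j\in\mathcal H.$$
For $|I|\le2j$, both $x_I$ and $1-x_I$ are sums of such products. So $Q_j$ is a polytope in the coordinates $E[x_I]$, and it has polynomial size for fixed $j$. Restriction maps $Q_k$ into $Q_1$. Define
$$S(x)=\frac12+\sum_{i=1}^n4^{-i}x_i\in(0,1),\qquad \pi(E)=(E[S],E[S^2],\dots,E[S^k]).$$

**Lemma 3.1** *Every $E\in Q_1$ satisfies $E[S^2]\ge E[S]^2$. The inequality is strict if the instance has no solution.*

*Proof:* Let $e_i=E[x_i]\in[0,1]$ and $v_i=e_i(1-e_i)$. For $i<j$,
$$E[x_ix_j]-e_ie_j=(1-e_i)E[x_ix_j]-e_iE[(1-x_i)x_j]$$
is a difference of two numbers in $[0,v_i]$. Therefore
$$E[S^2]-E[S]^2\ge\sum_i4^{-i}v_i\Big(4^{-i}-2\sum_{j>i}4^{-j}\Big)\ge\frac13\sum_i16^{-i}v_i.$$
If the last sum is zero, then $e\in\{0,1\}^n$. Since $u^Te=u_0$, the vector $e$ is then a solution. ■

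**Lemma 3.2** *We have $\pi(Q_k)\subseteq M_k$. If the instance has a solution, then $\pi(Q_k)$ contains a point of $\mu_k([0,1])$. If it has none, then $\pi(Q_k)$ lies in the interior of $M_k$.*

*Proof:* Evaluation at a solution $x$ belongs to $Q_k$, and its image is $\mu_k(S(x))$.

For the other claims, let $E\in Q_k$, and let $\psi\ne0$ be a polynomial of degree at most $k$ that is nonnegative on $[0,1]$. Such polynomials are the valid inequalities of $M_k$. So it suffices to show that $E[\psi(S)]\ge0$, with strict inequality when there is no solution.

Up to a positive constant, $\psi$ is a product of at most $k$ factors $\psi_j$. Each is either linear and positive on $(0,1)$, or of the form $(s-a)^2+b^2$. Let $\gamma_j$ be the minimum of $E'[\psi_j(S)]$ over $E'\in Q_1$. Since $E'[S]\in(0,1)$, Lemma 3.1 shows that $\gamma_j\ge0$, and that $\gamma_j>0$ when there is no solution. By linear programming duality,
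$$\psi_j(S)=\gamma_j+\sum_{f\in\mathcal H}c_{j,f}\,f,\qquad c_{j,f}\ge0,$$
as functions on $\{0,1\}^n$. Multiply these identities and apply $E$. Every term of the expansion is nonnegative, so $E[\prod_j\psi_j(S)]\ge\prod_j\gamma_j$. ■

**Theorem 3.3** *Let $g$ satisfy (A1)–(A3), and let $1\le r<\rho(g)$. Then it is NP-hard to find an $r$-approximation for $\Pi(g)$.*

*Proof:* By increasing $r$, we may assume it is rational. If $Q_k$ is empty, the Subset Sum instance has no solution, so assume it is nonempty.

Let $v$ be a rational interior point of $M_k$ of size $b$. The largest $\eta\le1$ with $v\in(1-\eta)M_k+\eta\bar\mu_k$ is positive, so it is at least $2^{-O(b)}$ by (F3). These convex sets grow as $\eta$ decreases, and the vertices of $Q_k$ have polynomial size. By Lemma 3.2, we can therefore compute a rational $\eta\in(0,1)$ of polynomial size such that, if there is no solution,
$$\pi(Q_k)\subseteq(1-\eta)M_k+\eta\bar\mu_k.\tag{3.1}$$

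Since $\rho_\eta\ge\rho>r$, some arc $p(s)=\sum_{j=0}^kc_js^j$ satisfies
$$\min_sg(p_\eta(s))>r\lambda,\qquad\text{where }\lambda=\max_sg(p(s)).\tag{3.2}$$
The coefficients of such arcs form an open set, because $D$ is open and $g$ is continuous. This set is defined by a fixed formula with parameter $\eta$. By (F3), we can find such an arc with rational coefficients in polynomial time.

Take $P=Q_k$ and the linear map $AE=\sum_jc_jE[S^j]$. By Lemma 3.2, $AP\subseteq\operatorname{conv}p([0,1])\subset D$, so this is an instance of $\Pi(g)$.

If Subset Sum has a solution, then $AP$ meets the arc, and the optimum is at most $\lambda$. Otherwise, (3.1) gives $AP\subseteq\operatorname{conv}p_\eta([0,1])$. Every feasible value then exceeds $r\lambda$, by (3.2) and quasi-concavity. Hence an $r$-approximation has value at most $r\lambda$ exactly when a solution exists. This comparison takes polynomial time by (F3). ■

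## 4 Applications

### 4.1 Which Functions Have an FPTAS

We need an elementary fact about polynomials.

**Lemma 4.1** *For each $N$ there is $\chi\in(0,1]$ with the following property. For any $N$ polynomials $f_j$ of degree at most $k$, some $s\in[0,1]$ satisfies $|f_j(s)|\ge\chi\max_{[0,1]}|f_j|$ for all $j$.*

*Proof:* Replace zero polynomials by 1, and normalize so that $\max_{[0,1]}|f_j|=1$. The quantity $\max_{[0,1]}\prod_j|f_j|$ is positive and continuous on the compact set of normalized tuples, so it is at least some $\chi>0$. At a maximizing $s$, every factor is at least $\chi$. ■

**Theorem 4.2** *Let $g$ satisfy (A1)–(A3). If* P $\ne$ NP*, the following are equivalent.*

1. *$\Pi(g)$ has a polynomial time approximation scheme.*
2. *$\Pi(g)$ has an FPTAS.*
3. *$\rho(g)=1$.*
4. *There is a finite set $\mathcal F$ of affine functions with the following property. For every $\epsilon>0$ there is $\theta>0$ such that $g(z)\le(1+\epsilon)g(y)$ whenever $z\in D$ is $\theta$-close to $y\in D$.*

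*The equivalence of 3 and 4, and the implication from these to 2, hold unconditionally.*

*Proof:* Theorems 2.8 and 3.3 show that 1, 2 and 3 are equivalent. Lemma 2.5 shows that 3 implies 4.

Assume 4, and let $p$ be an arc. Choose $s$ by Lemma 4.1 for the polynomials $\ell\circ p$, $\ell\in\mathcal F$. Then
$$|\ell(p_\eta(s))-\ell(p(s))|\le(2\eta/\chi)\,|\ell(p(s))|.$$
For $\eta\le\chi\theta/2$, the point $p_\eta(s)$ is thus $\theta$-close to $p(s)$, and so $\rho_\eta\le1+\epsilon$. Hence $\rho=1$. ■

Under (P1) and (P2), condition 4 holds with the coordinate functions, since $g(z)\le g((1+\theta)y)\le(1+\theta)^cg(y)$. For other functions the hyperplanes need not be apparent, and it can be easier to compute $\rho$ directly.

**Theorem 4.3** *Let $g$ satisfy (A1)–(A3). If $g$ is concave, or is a quotient of polynomials whose denominator has no zero in $D$, then $\rho(g)=1$. Hence $\Pi(g)$ has an FPTAS.*

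*Proof:* Let $\chi$ be given by Lemma 4.1 for the number of functions $h_j$ defining $D$, and let $\eta<\chi$. For an arc $p$, put $a=\max_sg(p(s))$ and $b=\min_sg(p_\eta(s))$. We may assume $b>a$.

Choose $s$ by Lemma 4.1 for the polynomials $h_j\circ p$. Then $h_j(\bar p)\le h_j(p(s))/\chi$ for all $j$. So $(1-\sigma)p(s)+\sigma\bar p$ lies in $D$ for $|\sigma|\le\chi$. Let $\phi(\sigma)$ be the value of $g$ at this point. We have $\phi(0)\le a$ and $\phi\ge b$ on $[\eta,\chi]$. Quasi-concavity then gives $\phi\le a$ on $[-\chi,0]$.

If $g$ is concave, then $\phi(0)\ge\frac{\chi}{\chi+\eta}\phi(\eta)$, because $\phi(-\chi)\ge0$. Thus $\rho_\eta\le1+\eta/\chi$.

If $g$ is a quotient of polynomials whose degrees sum to $d$, then $\phi$ has at most $d$ complex zeros and poles, counted with multiplicity. Define $K>1$ by $K^{2d+2}=\chi/\eta$. One of the $d+1$ intervals $(\eta K^{2j},\eta K^{2j+2})$, $0\le j\le d$, contains the modulus of no zero or pole. For that $j$, let $\sigma=\eta K^{2j+1}$. For every zero or pole $\zeta$, the numbers $|\sigma-\zeta|$ and $|\sigma+\zeta|$ are within a factor $\frac{K+1}{K-1}$ of each other. Hence
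$$b\le\phi(\sigma)\le\Big(\frac{K+1}{K-1}\Big)^d\phi(-\sigma)\le\Big(\frac{K+1}{K-1}\Big)^da.$$
This bound does not depend on the arc, and $K\to\infty$ as $\eta\to0$. So $\rho=1$ in both cases. ■

### 4.2 The Possible Thresholds

Dropping (P2) alone already produces every possible threshold.

**Theorem 4.4** *The thresholds of functions satisfying (A1)–(A3) are exactly $\infty$ and the real algebraic numbers $r\ge1$. Each is attained by a continuously differentiable function on the positive quadrant with $\nabla g\ge0$.*

*Proof:* Section 1.1 shows that no other value occurs. Let $H(y)=\max\{0,\ y_1^2y_2-y_1\}$, and define
$$g_r=1+(r-1)\frac{H^2}{1+H^2},\qquad g_\infty=1+H^2.$$
Algebraic numbers are definable over the rationals, so (A3) holds. These functions are continuously differentiable. Their nontrivial upper level sets have the form $\{y_2\ge1/y_1+a/y_1^2\}$ with $a>0$. Such sets are convex and closed under increasing either coordinate, so the functions are quasi-concave and monotone.

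For finite $r$ we have $1\le g_r\le r$, so $\rho(g_r)\le r$. For the lower bound, let $r\in[1,\infty]$ and consider
$$y=(s,\ 1/s),\qquad z=(s,\ 1/s+s^{-3/2}),\qquad s\to\infty.$$
Then $g_r(y)=1$ and $g_r(z)\to r$. Every nonzero affine function $\ell$ has $|\ell(y)|=\Omega(1/s)$ and $|\ell(z)-\ell(y)|=O(s^{-3/2})$. So for any finite $\mathcal F$ and any $\theta>0$, the point $z$ is eventually $\theta$-close to $y$. If $\rho(g_r)<r$, this contradicts Lemma 2.5. ■

### 4.3 0-1 Combinatorial Problems

Algorithm $\mathcal A$ uses $P$ only through the bound $L$ and through linear minimization, and it returns a vertex. Theorem 2.8 therefore applies to minimizing $g(Ax)$ over any nonempty $X\subseteq\{0,1\}^n$ with $AX\subset D$, provided linear functions can be minimized over $X$ in polynomial time. This covers spanning trees and perfect matchings. In particular, both have an FPTAS for every objective in Theorem 4.3.

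For $s$-$t$ paths and $s$-$t$ cuts, the linear weights must be nonnegative. Suppose that $D$ is the positive orthant, $A\ge0$, and $g$ is monotone. The set $U$ in Lemma 2.6 is then closed under increasing coordinates, so the vector $w$ constructed there is nonnegative. We may thus require $w\ge0$ in Step 1(a) and preserve this when rounding. The ratio $\rho(g)+\epsilon$ follows for these problems without (P2).

Theorem 3.3 concerns general polytopes, and better ratios may be possible for a particular family $X$.

## 5 Conclusions

For a fixed function satisfying (A1)–(A3), one computable number separates the achievable approximation ratios from the NP-hard ones. A jump of $g$ across polynomial arcs can be used to encode Subset Sum. Beyond the largest such jump, a geometric grid and linear optimization suffice. In this class, unless P = NP, the methods of [5, 11] therefore yield every approximation scheme that exists, once the grid is adapted to the function.

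We have not classified the ratio $\rho(g)$ itself. When $\rho(g)=1$, it is achievable for linear $g$ and NP-hard for $y_1y_2$ [10]. Our compactness argument also gives no explicit bound on the number of hyperplanes in the grid, and it would be useful to bound this number in terms of $k$ and the degree of $g$.
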